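# Doubly exponential handicaps and iteration counts for the Cartesian $P_*(\kappa)$-SCLCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bounds of interior-point methods for the Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones are polynomial in $\kappa$. We ask how large the least admissible $\kappa$, the handicap, can be in terms of the data. Over the nonnegative orthant, a finite handicap is known to be at most singly exponential. We show that over products of three-dimensional second-order cones of total dimension $n$, with entries of bounded bit size, the handicap can be finite and at least $2^{2^{\Omega(n)}}$ under every positive scaling of the blocks. We prove an upper bound of the same form for finite handicaps, which becomes singly exponential when the number of nonpolyhedral blocks is fixed. On a second family with bounded data and a perfectly centered starting point, every feasible polygonal path that keeps the duality gap below $2^{\mathrm{poly}(n)}$ needs $2^{2^{\Omega(n)}}$ segments to reduce the gap to $1/32$. The same holds for polynomial arcs of degree $\mathrm{poly}(n)$. In particular, the large- and small-update methods based on the finite barrier take doubly exponentially many iterations in the worst case. Finally, for every fixed rational $\kappa>0$, recognizing the Cartesian $P_*(\kappa)$-property is complete for the universal theory of the reals.

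**MSC:** 90C33; 90C51; 90C60

**Keywords:** interior-point methods; linear complementarity problem; Cartesian $P_*(\kappa)$-property; handicap; second-order cone; lower bounds

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ of dimension $n$ and rank $r$ whose factors, called blocks, are simple. Denote by $\mathcal K$ its cone of squares, by $e$ its identity, and by $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ its inner product. Given a linear transformation $\mathcal A$ of $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for $x$ and $s$ with

$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{1}$$

A pair that satisfies the first two conditions is *feasible*, and $\langle x,s\rangle$ is its *gap*.

Put $p_j(x):=\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle$. The transformation $\mathcal A$ has the Cartesian $P_*(\kappa)$-property if

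$$(1+4\kappa)\sum_{j:\,p_j(x)>0}p_j(x)+\sum_{j:\,p_j(x)<0}p_j(x)\ge 0\qquad\text{for all }x\in\mathcal V. \tag{2}$$

The least $\kappa\ge0$ for which (2) holds is the *handicap* $\hat\kappa(\mathcal A)$. We set $\hat\kappa(\mathcal A)=\infty$ if there is none. The transformation has the Cartesian $P$-property if $\max_jp_j(x)>0$ for all $x\neq0$. By compactness of the unit sphere, this implies $\hat\kappa(\mathcal A)<\infty$.

Condition (2) goes back to Kojima *et al.* [1] for the orthant, and the Cartesian $P$-property to Chen and Qi [2]. Interior-point methods (IPMs) under (2) were analyzed by Luo and Xiu [3] and Lesaja *et al.* [4], among others. Wang *et al.* [5] used the finite kernel function

$$\psi(t)=\frac{t^2-1}{2}+\frac{\exp(\sigma(1-t))-1}{\sigma},\qquad\sigma\ge1, \tag{3}$$

of Bai *et al.* [6]. For large and small updates, respectively, they obtained the iteration bounds

$$O\Big((1+2\kappa)\sqrt r\,\log r\,\log\frac r\varepsilon\Big)\qquad\text{and}\qquad O\Big((1+2\kappa)\sqrt r\,\log\frac r\varepsilon\Big). \tag{4}$$

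Their default step size also depends on $\kappa$.

For the orthant, the meaning of such bounds in terms of the input is understood. De Klerk and E.-Nagy [7] showed that the handicap can be exponential in the encoding length of the matrix. E.-Nagy and Végh [8] proved that a finite handicap is at most singly exponential. They also gave an algorithm whose running time depends only on the least handicap obtainable by positive diagonal scaling. Ma *et al.* [9] reduced the dependence on the handicap to its square root. Recognizing $P$-matrices and recognizing column sufficient matrices are co-NP-complete problems [10, 11].

The bounds (4) have the same form for every symmetric cone, which suggests that the passage from the orthant to the Cartesian setting costs nothing. It is natural to ask whether this remains true when $\kappa$ is expressed in terms of the data. To our knowledge, this question has not been studied. We show that the answer is negative. Let $\mathcal L^3$ be the Jordan algebra of the three-dimensional second-order cone.

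1. On products of copies of $\mathcal L^3$, there are Cartesian $P$-transformations with entries in $\frac14\mathbf Z\cap[-6,6]$ whose handicap is $2^{2^{\Omega(n)}}$ under every positive scaling of the blocks (Theorem 4.1).
2. Let $N_c$ be the number of blocks of dimension greater than one, and let $n_c$ be their total dimension. If $\mathcal A$ has $L$-bit integer data and finite handicap, then $\log_2(1+4\hat\kappa)\le L\min\{n^22^{O(n_c+1)},n^{O(N_c+1)}\}$ (Theorem 4.3). For $N_c=0$, this is the singly exponential behavior found in [8].
3. There are Cartesian $P$-problems with entries as in item 1 and starting point $x=s=e$ that are hard for all feasible methods of the following kind. If the method moves along polynomial arcs of degree $\mathrm{poly}(n)$ on which the gap stays below $2^{\mathrm{poly}(n)}$, then it needs $2^{2^{\Omega(n)}}$ arcs to reach gap $1/32$ (Theorem 5.3). No centrality is assumed. Consequently, the worst-case iteration count of the algorithm of [5] on data of bounded bit size is $2^{2^{\Theta(n)}}$ (Corollary 5.5).
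4. For each fixed rational $\kappa_0>0$, deciding whether $\hat\kappa\le\kappa_0$ is complete for the universal theory of the reals. So is deciding whether $\hat\kappa<\infty$ (Theorem 6.2).

For comparison, general algorithms of real algebraic geometry solve (1) over products of copies of $\mathcal L^3$ in $n^{O(n)}$ arithmetic operations [12, Chapter 13].

Two earlier ideas are close to ours. Allamigeon *et al.* [13] bounded iteration counts from below by counting segments. They obtained a singly exponential bound for linear programs with doubly exponential coefficients. Khachiyan's example (see [14]) uses repeated squaring to produce semidefinite programs whose solutions are doubly exponentially large. That example leads to monotone problems, whose handicap is zero. Our main new tool is a feedback loop with gain doubly exponentially close to one that still has the Cartesian $P$-property.

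Section 2 collects notation and two auxiliary results. Section 3 constructs the feedback loop. The handicap is bounded from below and above in Section 4. Sections 5 and 6 treat the complexity of IPMs and of recognition, respectively, and Section 7 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm of a coordinate vector or the spectral norm of a matrix, $\|x\|_F=\langle x,x\rangle^{1/2}$, and $\mathbf 1$ is the all-one vector. Iterations are counted in exact real arithmetic.

## 2 Preliminaries

We refer to [15] for Euclidean Jordan algebras. The algebra $\mathcal L^3=\mathbf R\times\mathbf R^2$ is simple and has rank 2. Its identity is $(1,0,0)$, its cone is $\{(w,\bar x):w\ge\|\bar x\|\}$, and $\langle x,s\rangle=2x^Ts$. Transformations of $(\mathcal L^3)^N$ are identified with their matrices in these coordinates.

For a general $\mathcal V$, fix a basis of each block and let $f_1,\dots,f_n$ be the union of these bases. We say that $\mathcal A$ has *bit size* at most $L\ge1$ if some positive multiple $C$ of the matrix $(\langle f_a,\mathcal A(f_b)\rangle)$ has integer entries of absolute value less than $2^L$. Up to a common positive factor, $p_j(x)$ is the sum of $x_a(Cx)_a$ over the coordinates $a$ of block $j$.

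**Lemma 2.1** (*cf.* Theorem 14.16 in [12]) *There is an absolute constant $c_0$ with the following property. Let $\mathcal T=\{t\in\mathbf R:\exists y\in\mathbf R^p\ \Phi(t,y)\}$ with $p\geq 1$. Suppose that $\Phi$ is a Boolean combination of sign conditions on integer polynomials of degree at most $D\ge2$, with coefficients of at most $B$ bits. Then every nonzero boundary point $t$ of $\mathcal T$ satisfies*

$$\big|\log_2|t|\big|\le BD^{c_0p}.$$

Indeed, the cited theorem describes $\mathcal T$ by sign conditions on univariate integer polynomials with coefficients of $BD^{O(p)}$ bits. A boundary point is a root of a nonzero one of them, and Cauchy's root bound applies.

The next lemma shows that a polynomial arc can follow a hyperbola only for a short distance.

**Lemma 2.2** *Let $0<\beta\le1$ and $d\ge1$. Let $P$ and $Q$ be real polynomials of degree at most $d$ such that $|P^2-Q^2-1|\le\beta$ and $0\le Q\le\frac14$ on $[t_0,t_1]$. Then*

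$$|Q(t_1)-Q(t_0)|\le16\,d\,\beta^{1/(2d)}.$$

*Proof* We may assume that the interval is $[-1,1]$. Put $M:=\beta^{-1/(2d)}$. The claim is trivial for $M<6$, so let $M\ge6$.

Set $F:=P^2-Q^2-1$. Any complex $z$ can be written as $(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$, and then $|\zeta|^{-1}\le2|z|+1$. The maximum principle for the polynomial $\zeta^{2d}F((\zeta+\zeta^{-1})/2)$ gives Bernstein's classical estimate

$$|F(z)|\le\beta(2|z|+1)^{2d}.$$

At a root $z$ of $P+Q$ or $P-Q$ we have $F(z)=-1$, so $2|z|+1\ge M$. Every such root is therefore at distance at least $(M-3)/2\ge M/4$ from $[-1,1]$. Since $|P\pm Q|\le2$ on this interval, logarithmic differentiation gives $|(P\pm Q)'|\le8d/M$ there. Hence $|Q'|\le8d/M$, and the lemma follows. □

## 3 Properties of norm systems

This section first associates an SCLCP with a system of equations $w_j=\|y_j(w)\|$. It then studies the feedback loop used in Theorems 4.1 and 5.3.

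### 3.1 The SCLCP of a norm system

Let $\mathcal V=(\mathcal L^3)^N$ and write $x^{(j)}=(w_j,\bar x_j)$. A *norm system* is a list of affine maps $y_j(w)=B_jw+y_j(0)$ from $\mathbf R^N$ to $\mathbf R^2$, $j=1,\dots,N$. We call block $j$ a *gate*, with *head* $w_j$, *input* $y_j(w)$ and *residual*

$$\rho_j(w):=w_j^2-\|y_j(w)\|^2.$$

Gates are named after their heads. The *linear part* of the system is the norm system with inputs $B_jw$. The associated SCLCP is given by

$$[\mathcal A(x)]^{(j)}:=(w_j,\ \bar x_j-2B_jw),\qquad q^{(j)}:=(0,\,-2y_j(0)). \tag{5}$$

For $s=\mathcal A(x)+q$, completing the square gives

$$\langle x^{(j)},s^{(j)}\rangle=2\rho_j(w)+2\|\bar x_j-y_j(w)\|^2. \tag{6}$$

**Lemma 3.1** *The following statements hold.*

(i) *If $w=0$ is the only vector at which all residuals of the linear part are nonpositive, then $\mathcal A$ has the Cartesian $P$-property.*

(ii) *If $(x,s)$ is feasible, then $w_j\ge\|y_j(w)\|$ for all $j$, and $2\sum_j\rho_j(w)\le\langle x,s\rangle$.*

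(iii) *If $y_j(\mathbf 1)=0$ for all $j$, then $\mathcal A(e)+q=e$.*

*Proof* Suppose that $p_j(x)\le0$ for all $j$. Identity (6) for the linear part gives first $w=0$ and then $\bar x_j=0$ for all $j$. This proves (i). For (ii), add the inequalities $w_j\ge\|\bar x_j\|$ and $w_j\ge\|\bar x_j-2y_j(w)\|$, and use (6). Statement (iii) is immediate from (5). □

### 3.2 The amplifier

Fix $k\ge2$. An *amplifier* consists of $2k$ gates $a_1,b_1,\dots,a_k,b_k$ of a norm system. It depends on *offsets* $g_1,\dots,g_k$, which are affine functions of the heads of the system. Put

$$m_j:=\frac{3a_j+b_j}{4},\quad h_j:=\frac{a_j-b_j}{2},\quad u_j:=m_j+g_j\quad(1\le j\le k), \tag{7}$$

and close the loop by setting

$$T:=u_k,\qquad u_0:=T/2,\qquad h_0:=T. \tag{8}$$

The input of $a_j$ is $(u_{j-1},h_{j-1})$, and the input of $b_j$ is $(u_{j-1},0)$.

If $(m,h)$ and $(m',h')$ arise from $(a,b)$ and $(a',b')$ as in (7), then

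$$\tfrac34aa'+\tfrac14bb'=mm'+\tfrac34hh'. \tag{9}$$

Let $R$ be the weighted sum of the residuals of the amplifier, with weight $\frac34$ for each $a_j$ and $\frac14$ for each $b_j$.

**Lemma 3.2** *For all real values of the heads and offsets,*

$$R=\tfrac34h_k^2-\sum_{j=1}^kg_j(2m_j+g_j). \tag{10}$$

*If all offsets vanish and all residuals of the amplifier are nonpositive, then all its heads vanish.*

*Proof* By (9), the gates $a_j$ and $b_j$ contribute $(m_j^2+\frac34h_j^2)-(u_{j-1}^2+\frac34h_{j-1}^2)$ to $R$. By (8), $u_0^2+\frac34h_0^2=u_k^2$. Summation gives $R=\frac34h_k^2+\sum_{j=1}^k(m_j^2-u_j^2)$, which is (10).

Under the additional hypotheses, (10) forces all residuals and $h_k$ to vanish. Then $h_{j-1}^2=a_j^2-b_j^2=2h_j(a_j+b_j)$ for all $j$. Backward induction gives $T=h_0=0$. The inputs of $a_1$ and $b_1$ are now zero, and forward induction shows that all heads are zero. □

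Next we run the recursion with $T=1$ and without offsets. Put $\hat m_0:=\frac12$, $\hat h_0:=1$ and

$$\hat a_j:=\sqrt{\hat m_{j-1}^2+\hat h_{j-1}^2},\qquad\hat b_j:=\hat m_{j-1},$$

where $\hat m_j$ and $\hat h_j$ are obtained from $\hat a_j$ and $\hat b_j$ as in (7). Like the arithmetic-geometric mean iteration, this recursion converges quadratically. Define

$$\eta:=\hat h_k,\qquad S:=\sum_{j=1}^k\hat m_j,\qquad\Lambda:=\frac{8S}{3\eta^2}.$$

**Lemma 3.3** *For $0\le j\le k$, we have $\hat m_j^2+\frac34\hat h_j^2=1$ and $\frac12\le\hat m_j<1$. Moreover, $0<\eta\le2^{-2^k}$.*

*Proof* The identity follows from (9) by induction. It implies $\hat a_j\ge1$, and hence inductively $\hat m_j\ge\frac12$. Therefore

$$0<\hat h_j=\frac{\hat h_{j-1}^2}{2(\hat a_j+\hat b_j)}\le\frac{\hat h_{j-1}^2}{3}.$$

Thus $\hat m_j<1$ and $\eta\le3^{1-2^k}\le2^{-2^k}$, where the last step uses $k\ge2$. □

The following lemma explains the name: a common offset $g$ is multiplied by the doubly exponential factor $\Lambda$, even if large residuals are allowed.

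**Lemma 3.4** *Let $G\ge1$ and $g_1=\dots=g_k=g\in[\frac12,2]$. Suppose that each head of the amplifier is at least the norm of its input, and that the sum of its residuals is at most $G$. Then*

$$|T/\Lambda-g|\le32\,kG\eta.$$

*Proof* We first show that $T$ is large. By the Cauchy-Schwarz inequality,

$$a_j\hat a_j\ge u_{j-1}\hat m_{j-1}+h_{j-1}\hat h_{j-1},\qquad b_j\hat b_j\ge u_{j-1}\hat m_{j-1}.$$

Together with (9), this gives

$$m_j\hat m_j+\tfrac34h_j\hat h_j\ge u_{j-1}\hat m_{j-1}+\tfrac34h_{j-1}\hat h_{j-1}.$$

The right-hand side equals $T$ for $j=1$, and $u_{j-1}\ge m_{j-1}$ for $j\ge2$. Hence $m_k\hat m_k+\frac34h_k\eta\ge T=m_k+g$. Since $m_k\ge0$ and $\hat m_k<1$, we obtain $h_k\ge4g/(3\eta)$. Therefore

$$T\ge m_k=b_k+\tfrac32h_k\ge1/\eta.$$

Next we compare the heads with $T\hat a_j$ and $T\hat b_j$. Write $|(m,h)|_*:=(m^2+\frac34h^2)^{1/2}$. By (9),

$$D_j:=|(m_j,h_j)-T(\hat m_j,\hat h_j)|_*=\Big(\tfrac34(a_j-T\hat a_j)^2+\tfrac14(b_j-T\hat b_j)^2\Big)^{1/2}.$$

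Each head exceeds the norm of its input by at most $\sqrt G$. As $T>0$, the triangle inequality gives

$$D_j\le\sqrt G+|(u_{j-1},h_{j-1})-T(\hat m_{j-1},\hat h_{j-1})|_*.$$

The last term is zero for $j=1$ and at most $D_{j-1}+2$ otherwise. Thus $D_j\le D:=3k\sqrt G$ for all $j$.

In particular, $\frac{\sqrt3}{2}|h_k-T\eta|\le D$ and $|\sum_jm_j-TS|\le kD$. Substituting these estimates into (10) and using $0\le R\le G$, we get

$$\big|\tfrac34\eta^2T^2-2gST\big|\le\sqrt3\,\eta TD+D^2+4kD+4k+G\le6kG\eta T+26k^2G.$$

Divide by $2ST\ge kT$ and use $1/T\le\eta$. This yields $|T/\Lambda-g|\le6G\eta+26kG\eta\le32kG\eta$. □

## 4 The size of the handicap

We begin this section with a doubly exponential lower bound. We then show that the handicap cannot be essentially larger, and that only the nonpolyhedral blocks contribute to the second exponential.

### 4.1 A lower bound for every block scaling

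A *block scaling* $\mathcal D$ multiplies each block by a positive number. The problems with data $(\mathcal A,q)$ and $(\mathcal D\mathcal A,\mathcal Dq)$ have the same solutions $x$, but their handicaps may differ. This is the freedom exploited in [8]. To neutralize it, we use an odd cycle with negative feedback, a familiar source of $P$-matrices that are not diagonally stable.

**Theorem 4.1** *For every $k\ge2$, there is a transformation $\mathcal A$ of $(\mathcal L^3)^{6k+3}$ with the Cartesian $P$-property and with $O(k)$ nonzero entries, all in $\frac14\mathbf Z\cap[-6,6]$, such that*

$$2^{2^{k+2}}\le\hat\kappa(\mathcal D\mathcal A)<\infty\qquad\text{for every block scaling }\mathcal D.$$

*Proof* Take three amplifiers, indexed by $i$ modulo 3, and three further gates $c_1,c_2,c_3$. In amplifier $i$, the first $k-1$ offsets are zero. Denote its last offset by $g^i$ and its value of $m_k$ by $m^i$. Put $U^i:=2m^i+g^i$, and give $c_i$ the input $(U^i,0)$. The offsets are defined by

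$$g^{i+1}=-(c_i+U^i),\qquad i=1,2,3. \tag{11}$$

With $z_i:=c_i+2m^i$, these equations have the unique solution $g^i=-\frac12(z_{i-1}+z_i-z_{i+1})$. All inputs are thus linear in the heads, and the claims about the entries follow from (5).

Suppose that all residuals are nonpositive. Then $g^iU^i\ge0$ by (10), and $|c_i|\le|U^i|$. Hence $g^ig^{i+1}\le0$ by (11). Three nonzero numbers cannot alternate in sign cyclically, so some $g^i$ is zero. By Lemma 3.2, the heads of amplifier $i$ vanish. Then $U^i=c_i=g^{i+1}=0$. Going around the cycle shows that all heads vanish. By Lemma 3.1(i), $\mathcal A$ has the Cartesian $P$-property, and so does $\mathcal D\mathcal A$.

For any real $g$, give an amplifier the last offset $g$ and the heads $T\hat a_j$, $T\hat b_j$, where $T=g/(1-\hat m_k)$. Then $m_k+g=T$ and all its residuals vanish. Also $2m_k+g=\gamma g$, where

$$\gamma:=\frac{1+\hat m_k}{1-\hat m_k}=\frac{4(1+\hat m_k)^2}{3\eta^2}\ge\frac3{\eta^2}.$$

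Do this in the three amplifiers, with

$$(g^1,g^2,g^3)=(1,-\gamma,0),\qquad(c_1,c_2,c_3)=(0,\gamma^2,-1).$$

Then $(U^1,U^2,U^3)=(\gamma,-\gamma^2,0)$, and (11) holds. The residual of $c_1$ is $-\gamma^2$, that of $c_3$ is $1$, and all others are zero. Choose $\bar x_j=B_jw$ in every block, so that $p_j(x)=2\rho_j(w)$.

Let $d_i$ be the factor by which $\mathcal D$ multiplies the gate $c_i$, and put $\kappa=\hat\kappa(\mathcal D\mathcal A)$. Inequality (2) gives $(1+4\kappa)d_3\ge\gamma^2d_1$. The two cyclic shifts of this inequality hold by symmetry. Multiplying all three gives $1+4\kappa\ge\gamma^2\ge9\eta^{-4}$. Hence $\kappa\ge\eta^{-4}\ge2^{2^{k+2}}$. □

### 4.2 An upper bound

Let $\mathcal V$ now be arbitrary. Let $J$ be the set of blocks of dimension greater than one, $N_c:=|J|$, and $n_c:=\sum_{j\in J}\dim\mathcal V_j$. We first eliminate all but two of the one-dimensional blocks. This step is in the spirit of the characterization of sufficient matrices by $2\times2$ principal submatrices of their principal pivotal transforms [16].

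For distinct indices $i$ and $l$, put $J':=J\cup\{i,l\}$. Call a subspace $W$ *admissible* if it is defined by one equation for each $j\notin J'$, namely $x^{(j)}=0$ or $[\mathcal A(x)]^{(j)}=0$. Define

$$\mathcal T(i,l,W):=\{t>0:\ \exists x\in W\text{ with }p_i(x)+tp_j(x)<0\text{ for all }j\in J'\}. \tag{12}$$

Let $\Gamma$ be the supremum of the union of $\{1\}$ and these finitely many sets.

**Lemma 4.2** *If $\hat\kappa=\hat\kappa(\mathcal A)<\infty$, then $\Gamma<\infty$ and $1+4\hat\kappa\le N^3\Gamma$.*

*Proof* We use the following consequence of (2): if $p_j(x)\le0$ for all $j$, then $p_j(x)=0$ for all $j$.

Let $t$ and $x$ be as in (12). Taking $j=i$ shows that $p_i(x)<0$. Thus $P:=\max_jp_j(x)$ is positive, and it is attained in $J'$. Then $tP<-p_i(x)\le(1+4\hat\kappa)NP$, so $\Gamma<\infty$.

For the second claim, it suffices to prove $-p_i(x)\le N^2\Gamma$ whenever $\max_jp_j(x)=1$ and $-p_i(x)>1$. For $z\in\mathbf R^N$, put $x_z:=(z_1x^{(1)},\dots,z_Nx^{(N)})$. Define an $N\times N$ matrix $M$ by

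$$(Mz)_j:=\langle x^{(j)},[\mathcal A(x_z)]^{(j)}\rangle,$$

so that $p_j(x_z)=z_j(Mz)_j$. Let $d_j:=\max\{1,-p_j(x)\}$ and $D:=\operatorname{diag}(d_j)$. The matrix $M+D$ is nonsingular, because a vector $z$ in its kernel has $p_j(x_z)=-d_jz_j^2$ for all $j$.

The vector $b:=(M+D)\mathbf 1$ has entries $b_j=p_j(x)+d_j\in[0,2]$. Moreover, $b_i=0$, and $d_j=1$ whenever $b_j>0$. Since $((M+D)^{-1}b)_i=1$, there is an $l\ne i$ with $d_l=1$ and $((M+D)^{-1})_{il}\ge1/(2N)$. In other words, the nonsingular system

$$(Mz)_l+z_l=1,\qquad(Mz)_j+d_jz_j=0\quad(j\ne l) \tag{13}$$

has a solution with $z_i\ge1/(2N)$.

We now replace equations with index $j\notin J'$, one at a time, by $z_j=0$ or $(Mz)_j=0$. Each replacement will preserve nonsingularity and the inequality $z_i\ge1/(2N)$.

Suppose that the current solution has $z_j(Mz)_j\ne0$ for some $j\notin J'$. Equation $j$ has then not been replaced, so this product is negative. The other $N-1$ equations define a line $z+t\zeta$. Its direction satisfies $\zeta_h(M\zeta)_h\le0$ for $h\ne j$, and $\zeta_i(M\zeta)_i=-d_i\zeta_i^2$. By nonsingularity, $\zeta_j$ and $(M\zeta)_j$ are not both zero. Hence

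$$\pi(t):=(z_j+t\zeta_j)\big((Mz)_j+t(M\zeta)_j\big)$$

is a nonconstant polynomial with $\pi(0)<0$.

If $\zeta_j(M\zeta)_j>0$, then $\pi$ has roots of both signs. Otherwise all products $\zeta_h(M\zeta)_h$ vanish, so $\pi$ has degree one and $\zeta_i=0$. In both cases, $\pi$ has a root $t$ with $t\zeta_i\ge0$. A factor of $\pi$ that vanishes at this root is nonconstant. Setting it to zero is the required new equation.

After at most $N$ replacements, $p_j(x_z)=0$ for all $j\notin J'$. These blocks are one-dimensional, so $x_z$ lies in an admissible subspace $W$. The equations (13) with index in $J'$ still hold. They give $p_j(x_z)\le\frac14$ for $j\in J'$ and $p_i(x_z)\le-d_i/(4N^2)$. Therefore $(0,d_i/N^2)\subseteq\mathcal T(i,l,W)$, and $-p_i(x)=d_i\le N^2\Gamma$. □

The second estimate in the next theorem uses the technique of Barvinok [17] and Grigoriev and Pasechnik [18] for systems of few quadratic forms. We include the argument that we need.

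**Theorem 4.3** *There is an absolute constant $c$ such that the following holds. If $n\ge2$ and $\mathcal A$ has bit size at most $L$ and finite handicap, then*

$$\log_2\big(1+4\hat\kappa(\mathcal A)\big)\le L\cdot\min\big\{n^22^{c(n_c+1)},\ n^{c(N_c+1)}\big\}. \tag{14}$$

*Proof* By Lemma 4.2, it suffices to bound the finite number $\sup\mathcal T$ for each nonempty $\mathcal T=\mathcal T(i,l,W)$. By Cramer's rule, $W$ has an integer basis with entries of $B=O(n(L+\log n))$ bits.

The inequalities in (12) involve only the coordinates of $x$ and $Cx$ in the blocks of $J'$. There are at most $2n_c+4$ such coordinates. Hence $\mathcal T$ does not change if $x$ is restricted to the span of at most $2n_c+4$ suitably chosen basis vectors. Lemma 2.1 with $D=3$ gives $\log_2\sup\mathcal T\le B\,2^{O(n_c+1)}$. This proves the first estimate.

For the second estimate, use the whole basis to identify $W$ with $\mathbf R^p$, where $p\le n$. Put $\nu:=|J'|\le N_c+2$. The inequalities in (12) take the form $z^TF_j(t)z<0$, $j=1,\dots,\nu$. Here the matrices $F_j(t)$ are symmetric and affine in $t$, with integer coefficients of $O(B)$ bits. Put

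$$Z_j:=\operatorname{diag}(1^j,2^j,\dots,p^j),\qquad Q:=\sum_{j=1}^\nu\lambda_j\big(\zeta F_j(t)+Z_j\big)-\lambda_0\,\mathrm{Id}.$$

Fix $t\in\mathcal T$. Call $\zeta\in\mathbf C$ exceptional if $\operatorname{rank}Q<p-\nu$ for some nonzero $(\lambda_0,\dots,\lambda_\nu)\in\mathbf C^{\nu+1}$. By the main theorem of elimination theory, the exceptional values form an algebraic subset of $\mathbf C$. The value $\zeta=0$ is not exceptional, since a nonzero polynomial of degree at most $\nu$ has at most $\nu$ roots. So only finitely many values are exceptional.

Choose a nonexceptional real $\zeta>0$ so large that

$$\min_{\|z\|=1}\ \max_j\ z^T\big(\zeta F_j(t)+Z_j\big)z<0.$$

A minimizer $z$ satisfies $z^TF_j(t)z<0$ for all $j$. The first-order optimality condition gives $Qz=0$ for some $\lambda_0\in\mathbf R$ and some $\lambda_1,\dots,\lambda_\nu\ge0$ with sum one. The symmetric matrix $Q$ has a nonsingular principal submatrix $Q_{II}$ of order $\operatorname{rank}Q$. The complement $\bar I$ has at most $\nu$ elements, and

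$$z_I=-\operatorname{adj}(Q_{II})\,Q_{I\bar I}\,y,\qquad z_{\bar I}=\det(Q_{II})\,y \tag{15}$$

for some $y\in\mathbf R^{|\bar I|}$. Here the empty determinant is one.

Consequently, a number $t>0$ lies in $\mathcal T$ if and only if, for some $I$ with $|\bar I|\le\nu$ and some real $\lambda,\zeta,y$, the vector (15) satisfies $z^TF_j(t)z<0$ for all $j$. We have just proved necessity, and sufficiency is trivial. This description has at most $2\nu+2$ quantified variables. Its polynomials have degree $O(n)$ and coefficients of $O(nB)$ bits. Lemma 2.1 now gives $\log_2\sup\mathcal T\le L\,n^{O(N_c+1)}$. □

In Theorem 4.1 we have $L=O(1)$ and $n_c=n=18k+9$. Hence the exponential dependence on $n_c$ in (14) is necessary.

## 5 Complexity of interior-point methods

A large handicap makes the bounds (4) large, but it does not by itself make an algorithm slow. In this section, we first construct problems whose feasible points of moderate gap must follow a hyperbola very closely. We then count the arcs needed to do so, and apply the result to the finite barrier.

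### 5.1 The test problems

Start with a norm system, called the *driver*, and an affine function $\xi$ of its heads. Add two amplifiers. All offsets of the first are $g:=1-2\xi$, and all offsets of the second are $g':=2-3\xi$. Let $T$ and $T'$ be their quantities (8). Finally, add one gate $\omega$ with input

$$(2T'-3T,\ T'-2T).$$

We use two drivers.

* In problem $\mathrm P_k$, the driver is a single gate with head $\xi$ and input zero. Thus $N=4k+2$.
* In problem $\mathrm P_{k,H}$, where $H$ is a positive integer, the driver has three gates $\zeta_1,\zeta_2,\zeta_3$, so that $N=4k+4$. Their inputs are $(0,0)$, $(H(1-\zeta_1),0)$ and $(\chi,0)$, where

$$\nu:=1+H(1-\zeta_1)-\zeta_2,\qquad\chi:=H(2-2\zeta_1-\nu),\qquad\xi:=\zeta_3+\chi. \tag{16}$$

The first problem has bounded data. The second shows that the lower bound does not depend on the solution being large.

**Lemma 5.1** *In both problems, $\mathcal A$ has the Cartesian $P$-property and $\mathcal A(e)+q=e$. The data $(\mathcal A,q)$ have $O(k)$ nonzero entries, all in $\frac14\mathbf Z$. These entries lie in $[-6,6]$ for $\mathrm P_k$ and are $O(H^2)$ for $\mathrm P_{k,H}$. Every solution of $\mathrm P_{k,H}$ has entries of size $O(kH)$.*

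*Proof* The claims about the data follow from (5). Suppose that all residuals of the linear part are nonpositive. Then the heads of the driver vanish one after another, so the linear parts of the offsets vanish. By Lemma 3.2, the heads of both amplifiers vanish, and finally $\omega=0$. Lemma 3.1(i) gives the Cartesian $P$-property.

At $w=\mathbf 1$, the inputs of the driver are zero and $\xi=1$. Hence $g=g'=-1$, while $m_j=1$ and $h_j=0$ for $1\le j\le k$. So all inputs vanish, and Lemma 3.1(iii) applies.

At a solution of $\mathrm P_{k,H}$, each head equals the norm of its input. This gives $\zeta_1=0$, $\zeta_2=\zeta_3=\chi=H$ and $\xi=2H$. Thus $g,g'\in[-6H,0)$. By (10) with $R=0$, each amplifier satisfies $\sum_jm_j\le3kH$. Since heads are nonnegative, all heads of the amplifiers are $O(kH)$, and then so is $\omega$. The remaining entries of $x$ and $s$ are bounded in absolute value by the heads. □

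**Lemma 5.2** *Let $G\ge1$ and $\beta:=512\,kG\eta\le1$. In either problem, every feasible pair with gap at most $G$ and $0\le\xi\le\frac14$ satisfies*

$$\big|(\omega/\Lambda)^2-\xi^2-1\big|\le\beta.$$

*Proof* We have $g,g'\in[\frac12,2]$. Lemmas 3.1(ii) and 3.4 give $|T/\Lambda-g|\le\beta/16$ and $|T'/\Lambda-g'|\le\beta/16$. Note that $2g'-3g=1$ and $g'-2g=\xi$. So the input $y$ of $\omega$ satisfies

$$\|y/\Lambda-(1,\xi)\|\le\sqrt{34}\,\beta/16.$$

Moreover, $0\le\omega-\|y\|\le\sqrt G$ and $\sqrt G/\Lambda\le G\eta\le\beta/512$. Hence $|\omega/\Lambda-\sqrt{1+\xi^2}|\le\frac38\beta$. It remains to multiply by $\omega/\Lambda+\sqrt{1+\xi^2}\le\frac{\sqrt{17}}2+\frac38<\frac83$. □

### 5.2 A lower bound for piecewise polynomial paths

A *$(d,G)$-path with $K$ arcs* is a continuous curve $(x(t),s(t))$, $0\le t\le K$, of feasible pairs with gap at most $G$, such that $x(t)$ is a polynomial of degree at most $d$ on each interval $[i-1,i]$, $i=1,\dots,K$. The case $d=1$ describes methods that take straight steps. The path may touch the boundary of the cone.

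**Theorem 5.3** *Let $k\ge2$, $d\ge1$ and $G\ge1$. Consider $\mathrm P_k$, or $\mathrm P_{k,H}$ with $H\ge8G$. Every $(d,G)$-path from $(e,e)$ to a pair with gap at most $\frac1{32}$ has*

$$K\ge\frac1{128\,d}\left(\frac{2^{2^k}}{512\,kG}\right)^{1/(2d)} \tag{17}$$

*arcs.*

*Proof* At the start, $\xi=1$. We claim that $\xi\le\frac18$ somewhere on the path. For $\mathrm P_k$, this holds at the end, where $2\xi^2\le\frac1{32}$ by Lemma 3.1(ii).

For $\mathrm P_{k,H}$, the same argument gives $\zeta_1\le\frac18$ at the end, so $\zeta_1=\frac34$ at some point. Every residual lies in $[0,G/2]$. At that point, therefore, $0\le\zeta_2-H/4\le G/H\le\frac18$. By (16), $\nu\ge\frac78$ and $\chi\le-\frac38H$. Hence

$$\xi=\zeta_3-|\chi|\le\frac{G/2}{2|\chi|}\le\frac1{12}.$$

This proves the claim.

By continuity, there is a time interval on which $\xi$ passes from $\frac14$ to $\frac18$ and stays in $[\frac18,\frac14]$. The arcs divide it into at most $K$ subintervals. Put $\beta=512\,kG\eta$. If $\beta>1$, the right-hand side of (17) is less than one by Lemma 3.3, and there is nothing to prove.

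Otherwise, Lemma 5.2 shows that Lemma 2.2 applies on each subinterval, with $P=\omega/\Lambda$ and $Q=\xi$. Summing the changes of $\xi$ gives $\frac18\le16Kd\beta^{1/(2d)}$. Since $\eta\le2^{-2^k}$, this implies (17). □

Here $n=\Theta(k)$. If $d$ and $\log G$ are bounded by polynomials in $n$, then the right-hand side of (17) is $2^{2^{\Omega(n)}}$.

### 5.3 Iteration bounds for the finite barrier

We recall the inner iteration of [5]. Let $(x,s)$ be strictly feasible and let $\mu>0$ be the barrier parameter. Nesterov-Todd scaling provides a self-adjoint automorphism $\mathcal P$ of $\mathcal K$ and a point $v\in\operatorname{int}\mathcal K$ such that $x=\sqrt\mu\,\mathcal Pv$ and $s=\sqrt\mu\,\mathcal P^{-1}v$. The search direction is defined by

$$\Delta x=\sqrt\mu\,\mathcal Pd_x,\quad\Delta s=\sqrt\mu\,\mathcal P^{-1}d_s,\quad\Delta s=\mathcal A(\Delta x),\quad d_x+d_s=-\psi'(v), \tag{18}$$

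with $\psi$ as in (3). The next iterate is $(x,s)+\alpha(\Delta x,\Delta s)$. Because the barrier term of $\psi'$ is bounded, the gap can be controlled without any information about $\kappa$ or the neighborhood.

**Theorem 5.4** *Consider $\mathrm P_k$, or $\mathrm P_{k,H}$ with $H\ge8r\exp(2\sigma)$. Starting from $(e,e)$, take steps along (18) with arbitrary parameters $\mu\in(0,1]$ and arbitrary step sizes $\alpha\in[0,2]$ that preserve strict feasibility. Then at least*

$$\frac{2^{2^{k-1}}}{1024\,r\exp(\sigma)}$$

*steps are needed to reach a gap of at most $\frac1{32}$.*

*Proof* Put $G:=r\exp(2\sigma)$. The initial gap is $r\le G$. Suppose that the current gap $\mu\|v\|_F^2$ is at most $G$. We use the inequality $\langle a,b\rangle\le\frac14\|a+b\|_F^2$ and the formula $\psi'(v)=v-\exp(\sigma(e-v))$. For $0\le t\le\alpha$, they give

$$
\begin{aligned}
\langle x+t\Delta x,s+t\Delta s\rangle^{1/2}&\le\sqrt\mu\,\big\|v-\tfrac t2\psi'(v)\big\|_F\\
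&\le\big(1-\tfrac t2\big)\sqrt\mu\,\|v\|_F+\tfrac t2\sqrt{\mu r}\,\exp(\sigma)\le\sqrt G.
\end{aligned}
$$

By induction, the steps form a $(1,G)$-path. Now apply (17), noting that $8k\le r$. □

For example, $\mathrm P_8$ has 34 blocks and $n=102$. For $\sigma\le15$, it requires more than $10^{27}$ steps.

**Corollary 5.5** *Run the large- or small-update method of [5] with $\kappa=\hat\kappa(\mathcal A)$, the parameters specified there, and a sufficiently small fixed accuracy $\varepsilon$. Consider problems of dimension at most $n$ with finite handicap, bit size at most a fixed $L\ge5$, and starting point $(e,e)$. The worst-case number of iterations is $2^{2^{\Theta(n)}}$. On the subclass with a fixed bound on $N_c$, it is at most $2^{\mathrm{poly}(n)}$.*

*Proof* The upper bounds follow from (4) and (14).

For the lower bound, take $\mathrm P_k$, which has bit size at most 5. Both methods use $\sigma=O(\log r)$ and a threshold $\tau\geq 1$ with $\tau=O(r)$. Their default step size is at most $\frac38$, by Corollary 3.8 and formula (65) in [5]. They stop with $r\mu<\varepsilon$ and $\operatorname{tr}\psi(v)\le\tau$. Since $\psi(t)\ge(t^2-3)/2$, the final gap is at most $\varepsilon(3+2\tau/r)$. This is at most $\frac1{32}$ for small fixed $\varepsilon$, so Theorem 5.4 applies. □

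## 6 Complexity of recognizing the Cartesian $P_*(\kappa)$-property

The default step size in [5] requires a valid value of $\kappa$. In this section, we determine the complexity of checking such a value.

The class $\exists\mathbf R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbf R$ consists of their complements, and it contains co-NP. Abrahamsen *et al.* [19] proved that the following problem, called ETR-INV, is $\exists\mathbf R$-complete: decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$ has a solution in $[\frac12,2]^p$.

Given such a system, introduce a vector $z$ of variables $t$, $y_i,y_i'$ $(1\le i\le p)$ and $u_j,u_j'$ $(0\le j\le k)$. Consider the quadratic forms

$$(y_i')^2+(y_i-\tfrac t2)(y_i-2t),\qquad t(y_i-t),\quad t(y_i+y_j-y_l),\quad y_iy_j-t^2, \tag{19}$$

where the first is taken for every $i$ and the others for the corresponding equations. Add the forms

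$$(u_j')^2+u_j^2-\tfrac{t^2}{16}\ \ (0\le j\le k),\qquad t(u_0-\tfrac t4),\qquad tu_j-u_{j-1}^2\ \ (1\le j\le k). \tag{20}$$

These produce a very small number by repeated squaring, a standard device in this area (see [20]). Let $f(z)$ be the largest absolute value of the forms (19) and (20).

**Lemma 6.1** *There is an absolute integer constant $c_1$ such that the following holds for $k=c_1p$.*

(i) *If the system is solvable, then $f(z)=0$ for some $z$ with $u_k\ne0$.*

(ii) *If it is unsolvable, then $f(z)>0$ for $z\ne0$, and $|u_k|\,\|z\|_\infty\le51f(z)$ for all $z$.*

*Proof* For (i), take $t=1$, a solution $y$, and $u_j=4^{-2^j}$. Then solve for $y_i'$ and $u_j'$.

For (ii), abbreviate $f=f(z)$. The first forms in (19) and (20) give

$$\|z\|_\infty\le2|t|+\sqrt f,\qquad|u_j|\le|t|/4+\sqrt f. \tag{21}$$

For $t=1$, the largest absolute value of the forms (19) is a coercive function of $(y,y')$ without zeros. Its minimum is therefore positive. This minimum is a boundary point of a set defined with $2p$ quantified variables by quadratic inequalities with bounded integer coefficients. By Lemma 2.1, it is at least $2^{-2^{c_1p}}$ for a suitable $c_1$. By homogeneity, $f\ge2^{-2^k}t^2$. Together with (21), this shows that $f>0$ for $z\ne0$.

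If $f\ge t^2/64$, then (21) gives $|u_k|\,\|z\|_\infty\le3\sqrt f\cdot17\sqrt f=51f$. Otherwise, scale $z$ so that $t=1$. Then $\|z\|_\infty\le\frac{17}8$ and $|u_j|\le\frac38$. The errors $\epsilon_j:=|u_j-4^{-2^j}|$ satisfy $\epsilon_0\le f$ and $\epsilon_j\le f+\frac58\epsilon_{j-1}$. Hence $|u_k|\le3f+4^{-2^k}\le4f$, and the claim follows. □

**Theorem 6.2** *Fix a rational $\kappa_0>0$. For rational transformations $\mathcal A$ of products of copies of $\mathcal L^3$, each of the following properties is $\forall\mathbf R$-complete to decide:*

(a) *$\hat\kappa(\mathcal A)\le\kappa_0$;*

(b) *$\hat\kappa(\mathcal A)<\infty$;*

(c) *$\mathcal A$ has the Cartesian $P$-property.*

*Hardness persists under the promise that either all three properties hold or none does.*

*Proof* Property (c) is a universal sentence. Condition (2) is also universal: it says that $\sum_jp_j(x)+4\kappa\sum_jt_j\ge0$ whenever $t_j\ge0$ and $t_j\ge p_j(x)$ for all $j$. By Theorem 4.3, property (b) is equivalent to (2) with $\kappa=2^{2^\ell}$ for a polynomially bounded $\ell$. This number can be defined by $\ell$ squarings. Thus all three problems belong to $\forall\mathbf R$.

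For hardness, take an instance of ETR-INV and the forms of Lemma 6.1. Each form, as displayed, is a sum of at most three products of linear forms. Write it as $(E_iz)^T(F_iz)$, where $E_i$ and $F_i$ have three rows and $E_iz$ lists the first factors. Stack these matrices as

$$E:=(E_1;E_1;E_2;E_2;\dots),\qquad F:=(F_1;-F_1;F_2;-F_2;\dots).$$

Then $E^TF=0$. The matrix $E$ is injective, because the first factors include $t$, $y_i'$, $y_i-t/2$, $u_j$ and $u_j'$. Define

$$E^+:=(E^TE)^{-1}E^T,\qquad\Pi:=\mathrm{Id}-EE^+,\qquad B:=FE^+-(FE^+)^T+\Pi.$$

We have $BE=F$ and $x^TBx=\|\Pi x\|^2$. Compute an integer $M\ge1$ of polynomial bit size such that $\|B\|\le M$ and $\|Ez\|\le M\|z\|_\infty$ for all $z$. Put $\gamma:=\min\{1,\kappa_0\}/(204M^2)$.

Regard each triple of coordinates of $x$ as a copy of $\mathcal L^3$, and add one more block $x^{(0)}$ with identity $e^{(0)}$. Let $u_k$ denote the corresponding coordinate of $z:=E^+x$, and set

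$$\mathcal A(x^{(0)},x):=\big(x^{(0)}+2\gamma u_ke^{(0)},\ Bx\big).$$

This transformation is computable in polynomial time. Write $\pi_j:=p_j/2$. Then

$$\pi_0=\|x^{(0)}+\gamma u_ke^{(0)}\|^2-\gamma^2u_k^2,\qquad\sum_{j\ge1}\pi_j=\|\Pi x\|^2.$$

At $x=Ez$, the numbers $\pi_j$ with $j\ge1$ are the values at $z$ of the forms and of their negatives.

Suppose that the instance is solvable. Take $z$ from Lemma 6.1(i), $x=Ez$ and $x^{(0)}=-\gamma u_ke^{(0)}$. Then $\pi_0<0$ and all other $\pi_j$ vanish. So (a), (b) and (c) all fail.

Suppose that the instance is unsolvable. For an arbitrary point, put $\Sigma:=\sum_{j\ge1}\max\{\pi_j,0\}$. Then $\|\Pi x\|^2\le\Sigma$, and $|\pi_j|\le\Sigma$ for $j\ge1$. Since $x=Ez+\Pi x$, we obtain

$$f(z)\le\Sigma+M\big(2M\|z\|_\infty\sqrt\Sigma+\Sigma\big).$$

If $\|z\|_\infty>\sqrt\Sigma$, the right-hand side is at most $4M^2\|z\|_\infty\sqrt\Sigma$. Lemma 6.1(ii) then gives $|u_k|\le204M^2\sqrt\Sigma$. The same bound is trivial if $\|z\|_\infty\le\sqrt\Sigma$. Therefore

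$$\sum_{j\ge0}\pi_j\ge-\gamma^2u_k^2\ge-\kappa_0\Sigma,$$

which implies (a) and (b). Finally, if all $\pi_j\le0$, then $\Sigma=0$. Hence $\Pi x=0$ and $f(z)=0$, so $x=0$. Then $\pi_0\le0$ gives $x^{(0)}=0$, and (c) holds. □

The restriction $\kappa_0>0$ is essential. For $\kappa_0=0$, property (a) says that the symmetric part of $\mathcal A$ is positive semidefinite, which can be tested in polynomial time.

## 7 Conclusions and remarks

Although the bounds (4) look the same for all symmetric cones, their size in terms of the input depends on the cone. For data of bounded bit size, a finite handicap is at most singly exponential when the number of nonpolyhedral blocks is fixed. Without this restriction, its worst-case size is $2^{2^{\Theta(n)}}$, even after the best block scaling. The worst-case iteration count of the finite-barrier method has the same form, and no choice of step sizes in $[0,2]$ avoids this.

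Theorem 5.3 concerns feasible, piecewise polynomial paths with controlled gap. It does not cover infeasible methods or steps along rational curves. Nor does it cover methods that let the gap become doubly exponentially large, for instance through doubly exponential block weights. Whether similar lower bounds hold for such methods remains open.

It is also open whether the term $n^{c(N_c+1)}$ in (14) has the right form for blocks of large dimension. Theorem 4.1 shows only that the logarithm of the handicap can be as large as $2^{\Omega(N_c)}$.
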